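\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rproj}{\rho_{\mathrm{proj}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Convergence Bounds for Linear Parareal with Low-Rank Coarse Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the Parareal algorithm of Gander, Ohlberger and Rave for linear
evolution problems in a Hilbert space, whose coarse solvers are low-rank
approximations of the transfer operators of the time intervals. Let $\delta$
bound the norms of these operators and $\varepsilon\le\delta$ the
approximation errors. For exact truncated SVDs, we remove all binomial
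coefficients from the known a priori bounds, without assuming normality or
time independence. For $\delta\le1$, the bound for the error reduction after
$k$ iterations on $N$ intervals improves from $\binom Nk\varepsilon^k$ to
$\sqrt{N-k}\,\varepsilon^k$. For $\delta<1$, the convergence factor improves
from $\varepsilon/(1-\delta)$ to $\varepsilon$. The underlying estimate is
attained. We also treat randomized SVDs. For $\delta<1$, the worst-case
factor over all coarse solvers obtained by orthogonal projection is exactly
$\varepsilon/\sqrt{1-\delta^2+\varepsilon^2}$. For independent standard
Gaussian samples in finite dimensions, conditioned on achieving the accuracy
$\varepsilon$, the root-mean-square factor is at most
$\max\{\varepsilon/(1-\varepsilon),\,
\varepsilon^2/(\delta(1-\delta)+\varepsilon^2)\}$, which is optimal up to a
factor $1-\varepsilon$.
\end{abstract}

\section{Introduction}

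The Parareal algorithm \cite{LMT} distributes the solution of an evolution
problem over $N$ time intervals. Accurate fine solvers run on all intervals
at once, and cheap coarse solvers pass corrections from one interval to the
next. Since $k$ iterations allow a speedup of at most about $N/k$, it is
important to know how the required number of iterations depends on $N$.

Gander, Ohlberger and Rave \cite{GOR} proposed to take as coarse solver a
truncated singular value decomposition (SVD) of the transfer operator, that
is, of the linear part of the fine solver. For parabolic problems, small
ranks give good approximations, and these can be computed in parallel by
randomized methods \cite{HMT,SST}. Let $\delta$ be the largest singular value
and $\varepsilon$ the largest discarded singular value of all transfer
operators. The main theorem of \cite{GOR} bounds the error reduction after
$k$ iterations by $\binom Nk\varepsilon^k$ if $\delta\le1$, and by
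$(\varepsilon/(1-\delta))^k$ if $\delta<1$. These bounds deteriorate in the
presence of slowly decaying modes, which is when a coarse solver is needed
most. For $\delta=1$, as for diffusion with Neumann conditions, they
guarantee no reduction while $k\le\varepsilon N$. The better rate
$\varepsilon^k$ is proved in \cite[Theorem~2]{GOR} only for a
time-independent transfer operator and a coarse solver given by a projection
that commutes with it; see also \cite{GOR24}.

We show that for exact SVDs the rate $\varepsilon^k$ needs no such
assumption. We determine the exact worst-case error for every time index and
every iteration. For $\delta\le1$ it differs from $\varepsilon^k$ by a single
factor of at most $\sqrt N$. Hence, for a fixed tolerance and fixed
$\varepsilon<1$, the guaranteed number of iterations grows logarithmically
with $N$ instead of linearly. We then turn to randomized SVDs, which are used
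in practice and turn out to behave differently. We give a sharp bound that
holds for every outcome of the sampling, and a mean-square bound for Gaussian
samples. In the latter, the large quantities $N/k$ and $1/(1-\delta)$ enter
the rate only multiplied by $\varepsilon^2$. The algorithm itself is left
unchanged throughout.

The classical analyses of Parareal \cite{GV,GH} and their refinement in
\cite{GLRS} use the norm of the coarse solver and the norm of its difference
to the fine solver. In terms of these two numbers alone, binomial growth
cannot be avoided, as scalar problems show. Our approach differs in using
that the coarse solver and this difference are orthogonal to each other.
Eigenvalue bounds for simultaneously diagonalizable solvers are given in
\cite{DKPS}. The theory of \cite{Southworth,SMHD} characterizes the norm of
one iteration, by a temporal approximation property for time-independent
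solvers and by a singular value of a space-time matrix for time-dependent
ones. These quantities still have to be evaluated for the solvers at hand,
whereas our bounds are explicit. Lower bounds for the norm of one iteration
by neglected singular values were obtained in \cite{AGR} for spatial
coarsening.

Other Parareal methods based on projections or reduced models are studied in
\cite{GP,DHS,TXZS}. The recent estimate \cite[Theorem~3.2]{TXZS} allows
nonlinear problems and arbitrary orthogonal projections, but each iteration
contributes a sum of propagator norms over the time intervals. Randomized
coarse solvers of a different kind, for Schr\"odinger equations, are analyzed
in \cite{LZ}. As to technique, our basic lemma is a storage function argument
in the spirit of \cite{Willems}. The use of Gaussian symmetries to
diagonalize averaged projections is familiar from sketching methods
\cite{Gower,DR}.

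Section~\ref{sec:algorithm} recalls the algorithm.
Section~\ref{sec:analysis} contains the a priori bounds and an improved
a posteriori bound. In Section~\ref{sec:examples} we construct examples that
establish the sharpness statements.

\section{Definition of the Algorithm}\label{sec:algorithm}

Let $V$ be a real Hilbert space with inner product $(\cdot,\cdot)$. For
$1\le n\le N$, the fine solver on the $n$-th time interval is an affine map
$F_nv=F_n'v+b_n$ with a compact linear transfer operator $F_n'$. Given
$u_0\in V$, we wish to compute $u_n:=F_nu_{n-1}$. We put $b_0:=u_0$.

All coarse solvers in this paper have the form
\begin{equation}\label{eq:G}
 G_nv:=G_n'v+b_n,\qquad G_n':=P_nF_n',
\end{equation}
with an orthogonal projection $P_n$. The Parareal iterates are given by
$u_0^k:=u_0$ for $k\ge0$ and, for $1\le n\le N$, by
\[
 u_n^0:=G_nu_{n-1}^0,\qquad
 u_n^k:=F_nu_{n-1}^{k-1}+G_nu_{n-1}^k-G_nu_{n-1}^{k-1}\quad(k\ge1).
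\]
We write $Q_n:=I-P_n$ and $E_n:=F_n'-G_n'=Q_nF_n'$. Throughout,
$0<\varepsilon\le\delta$ are numbers with
\begin{equation}\label{eq:deltaeps}
 \|F_n'\|\le\delta,\qquad \|E_n\|\le\varepsilon\qquad(1\le n\le N),
\end{equation}
and $q:=\varepsilon/\delta$. The ranges of $G_n'$ and $E_n$ are orthogonal, so
\begin{equation}\label{eq:pyth}
 \|G_n'x+E_ny\|^2=\|G_n'x\|^2+\|E_ny\|^2\qquad(x,y\in V).
\end{equation}

\subsection{Exact truncated SVDs}

Let $F_n'v=\sum_i\sigma_{n,i}(\varphi_{n,i},v)\psi_{n,i}$ be an SVD with
$\sigma_{n,1}\ge\sigma_{n,2}\ge\dots$, and let $R_n\le\rank F_n'$. If $P_n$
projects onto $\Span\{\psi_{n,1},\dots,\psi_{n,R_n}\}$, then $G_n'$ is the
truncated SVD of rank $R_n$. We may then take $\delta=\max_n\sigma_{n,1}$ and
$\varepsilon=\max_n\sigma_{n,R_n+1}$, as in \cite{GOR}. (If the latter number
is zero, the initial iterate is already exact.) Since $G_n'$ and $E_n$ involve
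disjoint sets of right singular vectors, Bessel's inequality gives
\begin{equation}\label{eq:split}
 \delta^{-2}\|G_n'v\|^2+\varepsilon^{-2}\|E_nv\|^2\le\|v\|^2 .
\end{equation}
By \eqref{eq:pyth}, an equivalent form is
\begin{equation}\label{eq:split2}
 \|F_n'v\|^2+(q^{-2}-1)\|E_nv\|^2\le\delta^2\|v\|^2 .
\end{equation}

\subsection{Randomized computation of $G_n$}\label{sec:rsvd}

Let $\dim V<\infty$, let $R_n\le\rank F_n'$, and let $p\ge0$ be an
oversampling parameter. The randomized SVD \cite{HMT}, as used in
\cite[Section~2.1]{GOR}, can be described as follows.
\begin{enumerate}
 \item Choose random vectors $\omega_1,\dots,\omega_{R_n+p}\in V$.
 \item Apply the Gram--Schmidt process to the vectors $F_n'\omega_i$,
   skipping dependent ones. This gives an orthonormal basis $(\xi_i)$ of
   their span $W$.
 \item Compute $R_n$ leading orthonormal eigenvectors of the matrix
   $K_{il}:=(F_n'^*\xi_i,F_n'^*\xi_l)$, resolving ties by a fixed measurable
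   rule that depends only on $K$.
 \item Read these eigenvectors as coordinates with respect to $(\xi_i)$, and
   let $P_n$ project onto the span of the resulting vectors.
\end{enumerate}
With $P_W$ the orthogonal projection onto $W$, the matrix $K$ represents
$(P_WF_n')(P_WF_n')^*$ on $W$. Hence $P_nF_n'$ is a truncated SVD of
$P_WF_n'$. In particular, \eqref{eq:G} and \eqref{eq:pyth} hold for every
outcome. In general, \eqref{eq:split} does not.

\section{Convergence analysis}\label{sec:analysis}

Let $e_n^k:=u_n^k-u_n$ for $k\ge0$. It is convenient to put $e_n^{-1}:=-u_n$.
Subtracting $u_n=F_nu_{n-1}$ from the definition of the iterates then gives,
including the case $k=0$,
\begin{equation}\label{eq:rec}
 e_n^k=G_n'e_{n-1}^k+E_ne_{n-1}^{k-1},\qquad e_0^k=0\qquad(n\ge1,\ k\ge0).
\end{equation}
For a bounded solution on an infinite sequence of intervals, we call
$\limsup_{k\to\infty}(\sup_n\|e_n^k\|)^{1/k}$ the \emph{convergence factor}.
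Empty sums are zero, and $1/0:=\infty$.

The analysis in \cite{GOR} applies the triangle inequality to \eqref{eq:rec}.
Each error $e_{n-1}^k$ is then counted at full size twice, once in $e_n^k$ and
once in $e_n^{k+1}$. To avoid this, we follow a weighted sum of the squared
errors of all iterations through time. In the weight $w(L,i)$ below, $L$ is
the number of remaining intervals and $i$ the number of remaining iterations.

\begin{lemma}\label{lem:energy}
Let $w(L,i)\ge0$ be given for $L\ge0$ and $i\ge-1$, with $w(0,0)=1$ and
$w(L,-1)=0$. Assume that
\begin{equation}\label{eq:weights}
 w(L-1,i)\|G_n'v\|^2+w(L-1,i-1)\|E_nv\|^2\le w(L,i)\|v\|^2
\end{equation}
for all $L\ge1$, $i\ge0$, $1\le n\le N$ and $v\in V$. Then, for $j\ge-1$,
$k\ge1$ and $1\le n\le N$,
\begin{equation}\label{eq:energy}
 \|e_n^{j+k}\|^2\le\sum_{m=0}^{n-1}w(n-m-1,k-1)\,\|E_{m+1}e_m^j\|^2 .
\end{equation}
\end{lemma}

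\begin{proof}
For $0\le m\le n$ let
\[
 H_m:=\sum_{l=1}^k w(n-m,k-l)\|e_m^{j+l}\|^2 .
\]
Then $H_0=0$ and $H_n\ge\|e_n^{j+k}\|^2$. Let $m<n$ and $L:=n-m$. We use
\eqref{eq:rec} and \eqref{eq:pyth}, and shift the index in the terms that
contain $E_{m+1}$. Since $w(L-1,-1)=0$, this gives
\begin{align*}
 H_{m+1}
 &=\sum_{l=1}^k w(L-1,k-l)
   \bigl(\|G_{m+1}'e_m^{j+l}\|^2+\|E_{m+1}e_m^{j+l-1}\|^2\bigr)\\
 &=\sum_{l=1}^k\Bigl(w(L-1,k-l)\|G_{m+1}'e_m^{j+l}\|^2
      +w(L-1,k-l-1)\|E_{m+1}e_m^{j+l}\|^2\Bigr)\\
 &\qquad+w(L-1,k-1)\|E_{m+1}e_m^j\|^2\\
 &\le H_m+w(L-1,k-1)\|E_{m+1}e_m^j\|^2 ,
\end{align*}
where the last step is \eqref{eq:weights}. Summation over $m$ proves
\eqref{eq:energy}.
\end{proof}

\subsection{Exact truncated SVDs}

Our first choice of weights leads to the main result.

\begin{theorem}\label{thm:svd}
Let every $G_n'$ be an exact truncated SVD of $F_n'$, and assume
\eqref{eq:deltaeps}. Then, for $1\le n\le N$, $j\ge-1$ and $k\ge1$,
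\begin{equation}\label{eq:svd}
 \|e_n^{j+k}\|\le\varepsilon^k
 \Bigl(\sum_{m=0}^{n-k}\delta^{2(n-m-k)}\|e_m^j\|^2\Bigr)^{1/2}.
\end{equation}
In terms of the data, we have for $k\ge0$
\begin{equation}\label{eq:svd-data}
 \|e_n^k\|\le\varepsilon^{k+1}\sum_{m=0}^{n-k-1}
 \min\Bigl\{n-m-k,\frac1{1-q^2}\Bigr\}^{1/2}\delta^{n-m-k-1}\|b_m\|.
\end{equation}
If $\delta\le1$ and $1\le k<N$, then
\begin{equation}\label{eq:svd-max}
 \max_{1\le n\le N}\|e_n^k\|\le
 \min\Bigl\{N-k,\frac1{1-\delta^2}\Bigr\}^{1/2}\varepsilon^k
 \max_{1\le m\le N-k}\|e_m^0\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $w(L,i):=\varepsilon^{2i}\delta^{2(L-i)}$ for $0\le i\le L$, and
$w(L,i):=0$ otherwise. Then $w(L-1,i)\le\delta^{-2}w(L,i)$ and
$w(L-1,i-1)\le\varepsilon^{-2}w(L,i)$, so \eqref{eq:weights} follows from
\eqref{eq:split}. Lemma~\ref{lem:energy} and $\|E_{m+1}\|\le\varepsilon$ give
\eqref{eq:svd}. For $j=0$ the term with $m=0$ vanishes, and bounding the
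remaining geometric sum gives \eqref{eq:svd-max}.

The errors depend linearly on $(b_0,\dots,b_N)$. To prove
\eqref{eq:svd-data}, we may therefore assume that only one $b_m$ is nonzero.
Then $u_i=0$ for $i<m$, $u_m=b_m$, and $u_{i+1}=F_{i+1}'u_i$ for $i\ge m$.
Lemma~\ref{lem:energy}, with $j=-1$ and $k+1$ in place of $k$, yields
\[
 \|e_n^k\|^2\le\varepsilon^{2k}\delta^{2(n-m-k-1)}S,\qquad
 S:=\sum_{i=m}^{n-k-1}\delta^{-2(i-m)}\|E_{i+1}u_i\|^2 .
\]
If $m\ge n-k$, the sum is empty. Otherwise it has $n-m-k$ terms, each at most
$\varepsilon^2\|b_m\|^2$. Moreover, \eqref{eq:split2} gives the telescoping
bound
\[
 (q^{-2}-1)S\le\sum_{i=m}^{n-k-1}\delta^{-2(i-m)}
 \bigl(\delta^2\|u_i\|^2-\|u_{i+1}\|^2\bigr)\le\delta^2\|b_m\|^2 ,
\]
that is, $S\le\varepsilon^2\|b_m\|^2/(1-q^2)$. The two bounds for $S$ prove
\eqref{eq:svd-data}.
\end{proof}

Under the same assumptions, \cite[Theorem~1]{GOR} bounds $\|e_n^k\|$ for
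$k\ge1$ by
\[
 \varepsilon^k\sum_{m=1}^{n-k}\binom{n-m}{k-1}\delta^{n-m-k}\|e_m^0\|
 \qquad\text{and by}\qquad
 2\varepsilon^k\sum_{m=0}^{n-k-1}\binom{n-m}{k}\delta^{n-m-k}\|b_m\|.
\]
These bounds follow from \eqref{eq:svd} and \eqref{eq:svd-data},
respectively. Likewise, \eqref{eq:svd-max} implies the bounds with the
factors $\binom Nk\varepsilon^k$ and $(\varepsilon/(1-\delta))^k$. For
$\delta<1$, the convergence factor is at most $\varepsilon$, so it is less
than one for every truncation rank. For $\delta\le1$ and $\varepsilon<1$, the
maximal error is reduced by a factor $\mathrm{tol}\in(0,1)$ as soon as
\[
 k\ge\frac{\log(1/\mathrm{tol})+\frac12\log N}{\log(1/\varepsilon)} .
\]
Section~\ref{sec:ex1} shows that \eqref{eq:svd} cannot be improved.

\subsection{Arbitrary projections}

Without \eqref{eq:split}, different weights are needed. Let
\[
 B(L,i):=\sum_{l=i}^L\binom Ll q^{2l}(1-q^2)^{L-l}\qquad(L,i\ge0)
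\]
be the probability of at least $i$ successes in $L$ independent trials with
success probability $q^2$. The next result applies in particular to every
outcome of the randomized SVD, with $\varepsilon$ a bound for its actual error.

\begin{theorem}\label{thm:proj}
Let the $P_n$ be arbitrary orthogonal projections, and assume
\eqref{eq:deltaeps}. Then, for $1\le n\le N$, $j\ge-1$ and $k\ge1$,
\begin{equation}\label{eq:proj}
 \|e_n^{j+k}\|^2\le\varepsilon^2\sum_{m=0}^{n-k}
 \delta^{2(n-m-1)}B(n-m-1,k-1)\|e_m^j\|^2 .
\end{equation}
If $\delta\le1$, then
\begin{equation}\label{eq:proj-super}
 \max_n\|e_n^k\|\le\binom{N-1}{k}^{1/2}\varepsilon^k\max_m\|e_m^0\|.
\end{equation}
If $\delta<1$, then
\begin{equation}\label{eq:proj-lin}
 \max_n\|e_n^{j+k}\|\le\frac{\varepsilon}{\sqrt{1-\delta^2}}\,
 \rproj^{k-1}\max_m\|e_m^j\|,\qquad
 \rproj:=\frac{\varepsilon}{\sqrt{1-\delta^2+\varepsilon^2}}<1 .
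\end{equation}
\end{theorem}

\begin{proof}
Let $w(L,i):=\delta^{2L}B(L,i)$ for $i\ge0$. For $i=0$, condition
\eqref{eq:weights} just says $\|G_n'\|\le\delta$. For $i\ge1$, put
$\alpha:=B(L-1,i)$ and $\beta:=B(L-1,i-1)\ge\alpha$. By \eqref{eq:pyth},
\[
 \alpha\|G_n'v\|^2+\beta\|E_nv\|^2
 =\alpha\|F_n'v\|^2+(\beta-\alpha)\|E_nv\|^2
 \le\delta^2\bigl((1-q^2)\alpha+q^2\beta\bigr)\|v\|^2 .
\]
Conditioning on the first trial shows that
\begin{equation}\label{eq:Brec}
 B(L,i)=(1-q^2)B(L-1,i)+q^2B(L-1,i-1).
\end{equation}
Hence \eqref{eq:weights} holds. Since $B(L,i)=0$ for $i>L$,
Lemma~\ref{lem:energy} gives \eqref{eq:proj}.

The union bound gives $B(L,i)\le\binom Liq^{2i}$. For $\delta\le1$ we thus
have $w(L,i)\le\binom Li\varepsilon^{2i}$, and \eqref{eq:proj-super} follows
from $e_0^0=0$ and $\sum_{m=1}^{n-k}\binom{n-m-1}{k-1}=\binom{n-1}k$.

For $\delta<1$, the sums $S_i:=\sum_{L\ge0}w(L,i)$ are finite, and
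$S_0=1/(1-\delta^2)$. For $i\ge1$, \eqref{eq:Brec} gives
$S_i=(\delta^2-\varepsilon^2)S_i+\varepsilon^2S_{i-1}$, that is,
$S_i=\rproj^2S_{i-1}$. Inserting this into \eqref{eq:proj} proves
\eqref{eq:proj-lin}.
\end{proof}

\subsection{Gaussian samples}

The worst case in Theorem~\ref{thm:proj} occurs when the errors of the
projections reinforce each other over many intervals. For independent
Gaussian samples, much of this effect cancels.

In this subsection, $\dim V<\infty$ and the $P_n$ are computed as in
Section~\ref{sec:rsvd}. All samples on all intervals are independent and
standard Gaussian with respect to the inner product of $V$. The fine solvers
and the data are deterministic. We fix $\delta\ge\max_n\|F_n'\|$ and
$0<\varepsilon\le\delta$ such that the event
\[
 \mathcal A:=\{\|E_n\|\le\varepsilon\text{ for all }1\le n\le N\}
\]
has positive probability. The symbol $\E$ always denotes the
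\emph{expectation conditioned on $\mathcal A$}. Since $\mathcal A$ imposes a
separate condition on each interval, the $P_n$ remain independent under this
conditioning. Tail bounds for the error of the randomized SVD can be found in
\cite{HMT}; our proofs do not use them. For $r\ge0$ we define
\[
 \gamma(r):=\max\Bigl\{(r+1)\varepsilon,\
 \delta+(r-1)\frac{\varepsilon^2}{\delta}\Bigr\}.
\]
The cancellation becomes visible for the adjoint of \eqref{eq:rec}.

\begin{lemma}\label{lem:adjoint}
Let $r\ge1$, $k\ge0$ and $1\le n\le N$. For fixed $y^0,\dots,y^k\in V$ and
$y^{-1}:=y^{k+1}:=0$,
\begin{equation}\label{eq:adjoint}
 \E\sum_{l=0}^{k+1}r^{2l}\|G_n'^*y^l+E_n^*y^{l-1}\|^2
 \le\gamma(r)^2\sum_{l=0}^kr^{2l}\|y^l\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We write $F,G,E,P,Q$ for $F_n',G_n',E_n,P_n,Q_n$. Choose orthonormal bases
$(\varphi_i)$ and $(\psi_i)$ of $V$ with $F\varphi_i=\sigma_i\psi_i$ and
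$\sigma_i\ge0$.

Fix $i$, and let $D$ and $\tilde D$ be the reflections that change the sign of
$\psi_i$ and of $\varphi_i$, respectively. Then $F\tilde D=DF$ and
$F^*D=\tilde DF^*$. If we apply $\tilde D$ to all samples, the basis $(\xi_l)$
becomes $(D\xi_l)$ and the matrix $K$ does not change. Thus $(P,G,E)$ becomes
$(DPD,DG\tilde D,DE\tilde D)$. This transformation preserves the law of the
samples and the event $\mathcal A$. Consequently, the operators $\E[Q]$,
$\E[GG^*]$, $\E[EG^*]$ and $\E[EE^*]$ commute with $D$. As $i$ was arbitrary,
they are diagonal in the basis $(\psi_i)$.

Denote the diagonal entries of the last three operators by $\alpha_i$,
$\beta_i$ and $\zeta_i$, and let $y_i^l:=(\psi_i,y^l)$. The left-hand side of
\eqref{eq:adjoint} equals
\[
 \sum_i\sum_{l=0}^{k+1}r^{2l}\bigl(\alpha_i|y_i^l|^2
   +2\beta_iy_i^ly_i^{l-1}+\zeta_i|y_i^{l-1}|^2\bigr)
 \le\sum_i(\alpha_i+2r|\beta_i|+r^2\zeta_i)\sum_{l=0}^kr^{2l}|y_i^l|^2 ,
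\]
where we used $2|y_i^ly_i^{l-1}|\le r|y_i^l|^2+r^{-1}|y_i^{l-1}|^2$. Now
\[
 \alpha_i+2r|\beta_i|+r^2\zeta_i=\max_{z=\pm r}\E\|(G+zE)^*\psi_i\|^2 .
\]
It therefore suffices to show that $\|(G\pm rE)^*\psi_i\|\le\gamma(r)$ on
$\mathcal A$.

We drop the index $i$ and put $c:=\|Q\psi\|^2\in[0,1]$. Then
\begin{gather*}
 (F^*\psi,E^*\psi)=(FF^*\psi,Q\psi)=\sigma^2c,\qquad
 \sigma^2c=\|E\varphi\|^2\le\varepsilon^2,\\
 \|E^*\psi\|^2=\|E^*Q\psi\|^2\le\varepsilon^2c .
\end{gather*}
Since $G+zE=F+(z-1)E$, it follows that
\[
 \|(G+zE)^*\psi\|^2\le h(z):=\sigma^2+2(z-1)\sigma^2c+(z-1)^2\varepsilon^2c .
\]
Note that $h(r)-h(-r)=4rc(\sigma^2-\varepsilon^2)$. If $\sigma\ge\varepsilon$,
then $c\le\varepsilon^2/\sigma^2$ gives
\[
 h(-r)\le h(r)\le\bigl(\sigma+(r-1)\varepsilon^2/\sigma\bigr)^2 .
\]
The expression in parentheses is convex in $\sigma\in[\varepsilon,\delta]$.
Its values at the endpoints are $r\varepsilon$ and
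$\delta+(r-1)\varepsilon^2/\delta$, and both are at most $\gamma(r)$. If
$\sigma<\varepsilon$, then $h(r)\le h(-r)$. The number $h(-r)$ is an affine
function of $c\in[0,1]$. Its values at the endpoints are $\sigma^2$ and
$(r+1)^2\varepsilon^2-(2r+1)\sigma^2$, and both are at most $\gamma(r)^2$.
\end{proof}

Returning from the adjoint to the error costs a trace, but only once and not
in every iteration. To measure it, let $\nu\ge1$ satisfy
\begin{equation}\label{eq:nu}
 \sum_i\min\{1,\sigma_{n,i}^2/\varepsilon^2\}\le\nu\qquad(1\le n\le N).
\end{equation}
The left-hand side is at most
$R_n+\sum_{i>R_n}\sigma_{n,i}^2/\varepsilon^2$, and
$\varepsilon\ge\sigma_{n,R_n+1}$. If the discarded singular values decay
geometrically at a fixed rate, we can thus take $\nu=\max_nR_n+O(1)$,
regardless of $\dim V$.

\begin{theorem}\label{thm:rand}
In the Gaussian setting above, let $\nu\ge1$ satisfy \eqref{eq:nu} and let
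$U:=\max_m\|u_m\|$. Then, for $1\le n\le N$, $k\ge0$ and $r\ge1$,
\begin{equation}\label{eq:rand}
 \E\|e_n^k\|^2\le2\nu\,r^{-2(k+1)}
 \sum_{m=0}^{n-1}\gamma(r)^{2(n-m)}\|u_m\|^2 .
\end{equation}
If $\delta\le1$ and $\varepsilon<1$, then
\begin{equation}\label{eq:rand-super}
 \bigl(\E\|e_n^k\|^2\bigr)^{1/2}\le\sqrt{2\nu n}\,
 \Bigl(\frac{\varepsilon}{1-\varepsilon}
   +\frac{3n\varepsilon^2}{k+1}\Bigr)^{k+1}U .
\end{equation}
If $\delta<1$, then
\begin{equation}\label{eq:rand-lin}
 \bigl(\E\|e_n^k\|^2\bigr)^{1/2}\le
 3\sqrt{\frac{\nu(k+1)}{1-\delta}}\;\rrand^{k+1}\,U,\quad
 \rrand:=\max\Bigl\{\frac{\varepsilon}{1-\varepsilon},
 \frac{\varepsilon^2}{\delta(1-\delta)+\varepsilon^2}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $n,k,r$, write $\gamma:=\gamma(r)$, and let $y\in V$. Put $y_n^0:=y$,
$y_n^l:=0$ for $1\le l\le k$, and $y_m^{-1}:=0$ for all $m$. For
$m=n,\dots,1$ define
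\[
 y_{m-1}^l:=G_m'^*y_m^l+E_m^*y_m^{l-1}\qquad(0\le l\le k).
\]
By \eqref{eq:rec} and $e_{m-1}^{-1}=-u_{m-1}$,
\[
 \sum_{l=0}^k(y_m^l,e_m^{k-l})
 =\sum_{l=0}^k(y_{m-1}^l,e_{m-1}^{k-l})-(E_m^*y_m^k,u_{m-1}).
\]
Summing over $m$ and using $e_0^{k-l}=0$, we obtain
\begin{equation}\label{eq:dual}
 (y,e_n^k)=-\sum_{m=1}^n(E_m^*y_m^k,u_{m-1}).
\end{equation}

Let $Y_m:=\E\sum_{l=0}^kr^{2l}\|y_m^l\|^2$ and
$Z_m:=r^{2(k+1)}\E\|E_m^*y_m^k\|^2$. The vectors $y_m^l$ depend only on
$P_{m+1},\dots,P_n$, so they are independent of $P_m$.
Lemma~\ref{lem:adjoint} therefore gives $Y_{m-1}+Z_m\le\gamma^2Y_m$. We
multiply by $\gamma^{-2(n-m)}$, sum over $1\le m\le n-1$ and add $Z_n$. This
yields
\[
 \sum_{m=1}^n\gamma^{-2(n-m)}Z_m\le Y_{n-1}+Z_n
 =\E\bigl(\|G_n'^*y\|^2+r^2\|E_n^*y\|^2\bigr)=:T(y).
\]
The Cauchy--Schwarz inequality in \eqref{eq:dual} now shows
\begin{equation}\label{eq:component}
 \E(y,e_n^k)^2\le r^{-2(k+1)}\,T(y)
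 \sum_{m=0}^{n-1}\gamma^{2(n-m-1)}\|u_m\|^2 .
\end{equation}
Let $y$ run through an orthonormal basis of $V$. An operator and its adjoint
have the same Hilbert--Schmidt norm. Moreover,
$\|G_n'\varphi_{n,i}\|\le\sigma_{n,i}\le\delta\min\{1,\sigma_{n,i}/\varepsilon\}$
and $\|E_n\varphi_{n,i}\|\le\min\{\varepsilon,\sigma_{n,i}\}$. Hence
\[
 \sum_yT(y)=\E\sum_i\bigl(\|G_n'\varphi_{n,i}\|^2
   +r^2\|E_n\varphi_{n,i}\|^2\bigr)
 \le\nu(\delta^2+r^2\varepsilon^2)\le2\nu\gamma^2 ,
\]
and summing \eqref{eq:component} over $y$ proves \eqref{eq:rand}.

It remains to choose $r$. For $\delta\le1$, the bound \eqref{eq:proj} with
$j=-1$ and $B\le1$ gives, on $\mathcal A$,
\begin{equation}\label{eq:crude}
 \|e_n^k\|^2\le\min\{n,1/(1-\delta)\}\,U^2 .
\end{equation}

For \eqref{eq:rand-super} we may take $\delta=1$, because $\delta$ is only an
upper bound. Let $a:=\varepsilon/(1-\varepsilon)$ and
$b:=n\varepsilon^2/(k+1)$. If $\max\{a,b\}\ge1$, the claim follows from
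\eqref{eq:crude}. Otherwise let $r:=1/\max\{a,b\}$. Then
$(r+1)\varepsilon\le1$, so $1\le\gamma\le\exp(r\varepsilon^2)$ and
$\gamma^n\le\exp(rb)^{k+1}$. Since $rb\le1$,
\[
 r^{-1}\exp(rb)\le r^{-1}(1+2rb)\le a+3b ,
\]
and \eqref{eq:rand} gives \eqref{eq:rand-super}.

For \eqref{eq:rand-lin} let $\theta:=(2k+2)/(2k+3)$, so that
$\theta^{-2(k+1)}\le3$. If $\rrand>\theta$, the claim again follows from
\eqref{eq:crude}. Otherwise let $r:=\theta/\rrand\ge1$. The function
$\gamma(\cdot)$ is convex, with $\gamma(0)\le\delta$ and
$\gamma(1/\rrand)\le1$. Thus
$\gamma\le\theta+(1-\theta)\delta=1-(1-\delta)/(2k+3)$, and
\[
 \sum_{L\ge1}\gamma^{2L}=\frac{\gamma^2}{1-\gamma^2}
 \le\frac1{2(1-\gamma)}\le\frac{3(k+1)}{2(1-\delta)} .
\]
Inserting this and $r^{-2(k+1)}\le3\rrand^{2(k+1)}$ into \eqref{eq:rand}
finishes the proof.
\end{proof}

Thus the randomized SVD has nearly the convergence factor $\varepsilon$ of an
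exact SVD of the same accuracy, as long as $\varepsilon\le\delta(1-\delta)$.
For $\delta=0.99$ and $\varepsilon=0.01$, for instance, the factor
$\varepsilon/(1-\delta)$ equals $1$, while $\rproj\approx0.071$ and
$\rrand\approx0.0101$. By Markov's inequality, for each $n$ and $k$ the
conditional probability that $\|e_n^k\|$ exceeds $t$ times the bound
\eqref{eq:rand-super} or \eqref{eq:rand-lin} is at most $t^{-2}$.

\subsection{A posteriori bounds}

Orthogonality also improves the error estimator. Fix $k\ge1$, let
$d_m:=\|u_m^k-u_m^{k-1}\|$, and define
\[
 \Lambda_n:=\varepsilon\sum_{m=1}^{n-1}\delta^{n-m-1}d_m,\qquad
 \Delta_n:=\varepsilon\Bigl(\sum_{m=1}^{n-1}\delta^{2(n-m-1)}d_m^2\Bigr)^{1/2}.
\]
The bound of \cite[Theorem~3]{GOR} is $\|e_n^k\|\le\Lambda_n$.

\begin{theorem}\label{thm:apost}
Let the $P_n$ be orthogonal projections, and assume \eqref{eq:deltaeps}. Define
\[
 \eta_0:=0,\qquad
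 \eta_n:=\bigl(\delta^2\eta_{n-1}^2+2\varepsilon^2\eta_{n-1}d_{n-1}
   +\varepsilon^2d_{n-1}^2\bigr)^{1/2}.
\]
Then $\|e_n^k\|\le\eta_n\le\min\{\Lambda_n,\Delta_n+q\Lambda_n\}$. For exact
truncated SVDs and $q<1$, we also have $\|e_n^k\|\le\Delta_n/\sqrt{1-q^2}$.
\end{theorem}

\begin{proof}
Let $x:=e_{n-1}^k$ and $v:=u_{n-1}^k-u_{n-1}^{k-1}$. By \eqref{eq:rec},
$e_n^k=F_n'x-E_nv$. As $G_n'x$ is orthogonal to $E_nv$,
\begin{equation}\label{eq:apost-id}
 \|e_n^k\|^2=\|F_n'x\|^2-2(E_nx,E_nv)+\|E_nv\|^2 .
\end{equation}
Induction on $n$ gives $\|e_n^k\|\le\eta_n$. From
$\eta_n\le\delta\eta_{n-1}+\varepsilon d_{n-1}$ and $d_0=0$ we get
$\eta_n\le\Lambda_n$. If $\eta_{n-1}\le\Delta_{n-1}+q\Lambda_{n-1}$, then
\[
 \eta_n^2\le(\delta\eta_{n-1}+q\varepsilon d_{n-1})^2+\varepsilon^2d_{n-1}^2
 \le(\delta\Delta_{n-1}+q\Lambda_n)^2+\varepsilon^2d_{n-1}^2
 \le(\Delta_n+q\Lambda_n)^2 ,
\]
which completes the first claim. For exact SVDs, we insert
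\[
 2|(E_nx,E_nv)|\le(q^{-2}-1)\|E_nx\|^2+\frac{q^2}{1-q^2}\|E_nv\|^2
\]
into \eqref{eq:apost-id} and use \eqref{eq:split2}. This gives
$\|e_n^k\|^2\le\delta^2\|e_{n-1}^k\|^2+\varepsilon^2d_{n-1}^2/(1-q^2)$, and
the second claim follows by induction.
\end{proof}

For $\delta=1$ and updates of equal size, $\Delta_n$ is smaller than
$\Lambda_n$ by the factor $\sqrt{n-1}$.

\section{Extremal examples}\label{sec:examples}

We now examine the sharpness of the a priori bounds by explicit
constructions. Any sequence $(u_m)$ can be prescribed as the fine solution,
by setting $b_m:=u_m-F_m'u_{m-1}$.

\subsection{Example 1: exact SVDs}\label{sec:ex1}

Let $0<\varepsilon<\delta$, $1\le k\le n$ and $j\in\{-1,0\}$. Let
$a_0,\dots,a_{n-k}\ge0$ be arbitrary, with $a_0=0$ if $j=0$. We construct a
problem for which $\|e_m^j\|=a_m$ and \eqref{eq:svd} is an equality.

Take $V=\R^3$, $R_m=1$ and the symmetric positive definite matrices
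$F_m':=\varepsilon I+(\delta-\varepsilon)\varphi_m\varphi_m^T$ with unit
vectors $\varphi_m$. Then $G_m'=\delta\varphi_m\varphi_m^T$ and
$E_m=\varepsilon(I-\varphi_m\varphi_m^T)$. Start with $z_0:=0$. For
$m=0,\dots,n-k$, choose $\varphi_{m+1}$ with $z_m\in\R\varphi_{m+1}$. Then
choose $x_m$ of norm $a_m$ orthogonal to $\varphi_{m+1}$ and, if $m\ge1$, to
$\varphi_m$, and put $z_{m+1}:=\delta z_m+\varepsilon x_m$. Choose all
remaining $\varphi_m$ orthogonal to $z:=z_{n-k+1}$. Since $x_m\perp z_m$,
\[
 \|z\|^2=\varepsilon^2\sum_{m=0}^{n-k}\delta^{2(n-m-k)}a_m^2 .
\]

If $j=-1$, prescribe $u_m:=-x_m$. If $j=0$, prescribe
$u_{m-1}:=-x_m/\varepsilon$ for $1\le m\le n-k$, and note that
$G_m'x_{m-1}=0$ and $E_mx_m=\varepsilon x_m$. In both cases $e_m^j=x_m$ for
$m\le n-k$. For $m\le n-k+1$, \eqref{eq:rec} now gives $e_m^{j+1}=z_m$, and
$e_m^{j+l}=0$ for $l\ge2$, because $E_mz_{m-1}=0$. On the later intervals,
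$E_mz=\varepsilon z$. By induction on $l=1,\dots,k$, we get
$e_{n-k+l}^{j+l}=\varepsilon^{l-1}z$, while all later iterates are exact at
the time index $n-k+l$. For $l=k$ this is equality in \eqref{eq:svd}.

In particular, for $\delta=1$ the factor $\sqrt{N-k}\,\varepsilon^k$ in
\eqref{eq:svd-max} is attained.

\subsection{Example 2: arbitrary projections}

Let $\mu:=\sqrt{\delta^2-\varepsilon^2}$. We first show that \eqref{eq:proj}
with $j=-1$ is attained for all $1\le k\le n$ and all prescribed norms
$\|u_m\|$. Let $f_1,\dots,f_k,g_1,\dots,g_k$ be an orthonormal basis of
$V=\R^{2k}$, and let every $P_m$ project onto the span of the $f_l$. Suppose
that $e_m^{l-1}\in\Span\{f_l,g_l\}$ for $1\le l\le k$, which holds for $m=0$.
Choose orthonormal vectors $v_0,\dots,v_k$ with $e_m^{l-1}\in\R v_l$ for
$l\ge1$, and take $u_m\in\R v_0$. Define
\[
 F_{m+1}'v_0:=\varepsilon g_1,\qquad
 F_{m+1}'v_l:=\mu f_l+\varepsilon g_{l+1}\quad(1\le l<k),\qquad
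 F_{m+1}'v_k:=\delta f_k,
\]
and let $F_{m+1}'$ vanish on the orthogonal complement of these vectors. Then
\eqref{eq:deltaeps} holds, and \eqref{eq:rec} shows that our supposition
holds at $m+1$. For the weights of Theorem~\ref{thm:proj},
\eqref{eq:weights} is an equality when $v=v_l$ and $i=k-l$, $1\le l\le k$.
Furthermore, $w(0,i)=0$ for $i\ge1$ and $\|E_{m+1}u_m\|=\varepsilon\|u_m\|$.
So every step in the derivation of \eqref{eq:proj} is an equality.

For $\delta<1$, the factor $\rproj$ is attained already with rank one and
time-independent operators. Let $f,g$ be an orthonormal basis of $\R^2$, and put
\[
 \varphi:=\mu f+\sqrt{1-\mu^2}\,g,\quad
 F_m':=(\mu f+\varepsilon g)\varphi^T,\quad P_m:=ff^T,\quad u_m:=\varphi .
\]
Again \eqref{eq:deltaeps} holds. The numbers $s_n^k:=-(\varphi,e_n^k)$ satisfy
\begin{equation}\label{eq:scalar}
 s_n^k=\alpha s_{n-1}^k+\beta s_{n-1}^{k-1},\qquad
 s_0^k=0\quad(k\ge0),\qquad s_n^{-1}=1,
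\end{equation}
with $\alpha=\mu^2$ and $\beta=\varepsilon\sqrt{1-\mu^2}$. For any
$0\le\alpha<1$, the solution of \eqref{eq:scalar} is
\begin{equation}\label{eq:scalar-sol}
 s_n^k=\beta^{k+1}\sum_{L=k}^{n-1}\binom Lk\alpha^{L-k}
 \ \longrightarrow\ \Bigl(\frac{\beta}{1-\alpha}\Bigr)^{k+1}
 \qquad(n\to\infty).
\end{equation}
Here $\beta/(1-\alpha)=\rproj$, so $\sup_n\|e_n^k\|\ge\rproj^{k+1}$.

\subsection{Example 3: Gaussian samples}

In the setting of Theorem~\ref{thm:rand}, let $F_n'=F'$ be symmetric positive
definite and let $R_n=R$. Prescribe $u_m:=\psi$, where $\psi$ is a unit
eigenvector of $F'$ with eigenvalue $\sigma\le1$. Let $c:=\E\|Q_n\psi\|^2$.
The proof of Lemma~\ref{lem:adjoint} shows that $\E[Q_n]\psi=c\psi$. The
errors at the time index $n-1$ are independent of $P_n$. Hence
$s_n^k:=-\E(\psi,e_n^k)$ satisfies \eqref{eq:scalar} with
$\alpha=\sigma(1-c)$ and $\beta=\sigma c$. We assume $R+p<\dim V$. Then
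$\psi\notin W$ almost surely, so $c>0$. Since
$(\E\|e_n^k\|^2)^{1/2}\ge s_n^k$, \eqref{eq:scalar-sol} gives
\begin{equation}\label{eq:lower}
 \liminf_{n\to\infty}\bigl(\E\|e_n^k\|^2\bigr)^{1/2}
 \ge\Bigl(\frac{\sigma c}{1-\sigma+\sigma c}\Bigr)^{k+1}.
\end{equation}
For $\sigma=1$ the right-hand side equals one. Thus, in the presence of an
undamped mode, no fixed number of iterations works for all $N$. This differs
from the behavior of exact SVDs for the same problem
\cite[Corollary~2]{GOR}.

We now choose $F'$ to match each of the two terms in $\rrand$. First, let
$\varepsilon<1$, $F'=\varepsilon I$ on $\R^d$, $R=1$ and $p=0$. Then
$c=1-1/d$, and the base in \eqref{eq:lower} tends to $\varepsilon$ as
$d\to\infty$.

For the second term we use a spectrum with a flat tail, as in the worst-case
analysis of the randomized SVD in \cite{WC}. Let $\delta\le1$ and fix
$0<\kappa<q^2$. Take $R=1$, $\ell:=1+p$ and
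\[
 F':=\diag(\delta,\tau,\dots,\tau)\ \text{ on }\R^{1+d},\qquad
 \tau^2:=\delta^2\,\frac{\kappa}{1-\kappa}\,\frac{\ell}{d},
\]
with $d\ge\ell$ so large that $\tau<\delta$. Let $\psi$ be the first unit
vector. Since $F'^2=\tau^2I+(\delta^2-\tau^2)\psi\psi^T$, the leading left
singular vector of $P_WF'$ is parallel to $P_W\psi$. It follows that
$P_n\psi=P_W\psi$, and also that
\[
 \|E_n\|^2=\|Q_nF'^2Q_n\|=\tau^2+(\delta^2-\tau^2)\|Q_n\psi\|^2 .
\]
Let $g^T$ be the first row of the matrix of samples, and let
$H\in\R^{d\times\ell}$ consist of its other rows. Then
\[
 \|Q_n\psi\|^2=\min_{x\in\R^\ell}
 \bigl\{(1-\delta g^Tx)^2+\tau^2\|Hx\|^2\bigr\}
 =\Bigl(1+\frac{1-\kappa}{\kappa}\cdot
   \frac{g^T(H^TH/d)^{-1}g}{\ell}\Bigr)^{-1}.
\]
Let first $d\to\infty$ and then $\ell\to\infty$. By the law of large numbers,
$\|Q_n\psi\|^2\to\kappa$ and $\|E_n\|^2\to\delta^2\kappa<\varepsilon^2$ in
probability. So the probability of $\|E_n\|\le\varepsilon$ tends to one, and
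$c\to\kappa$. Hence $c$ can be brought arbitrarily close to $q^2$, with $d$,
$p$ and $\nu$ independent of $n$ and $k$. The base in \eqref{eq:lower} then
approaches $\varepsilon^2/(\delta(1-\delta)+\varepsilon^2)$.

For $\delta<1$, the two examples show that a bound for the root-mean-square
convergence factor that depends only on $\delta$ and $\varepsilon$ cannot be
smaller than $(1-\varepsilon)\rrand$. It cannot be smaller than $\rrand$ when
the second term in $\rrand$ is the larger one.

Finally, let $\delta=1$ in the second example, and suppose that $c\le1/2$ and
$nc\le k+1\le n$. Then $(1-c)^n\ge4^{-nc}\ge4^{-(k+1)}$, and
\eqref{eq:scalar-sol} gives
\[
 \bigl(\E\|e_n^k\|^2\bigr)^{1/2}\ge\binom n{k+1}c^{k+1}(1-c)^n
 \ge\Bigl(\frac{nc}{4(k+1)}\Bigr)^{k+1}.
\]
As $c$ can be arbitrarily close to $\varepsilon^2$, the term
$n\varepsilon^2/(k+1)$ in \eqref{eq:rand-super} is necessary up to a constant.

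\section{Conclusions}

For linear problems, Parareal with exact truncated SVDs as coarse solvers
converges at the rate of the first discarded singular value, whether or not
the transfer operators are normal or constant in time. For $\delta\le1$,
slowly decaying modes affect only a prefactor, whose worst case we have
determined. With randomized SVDs these modes do affect the rate, but for
Gaussian samples they do so, in mean square, only at second order in
$\varepsilon$.

Our long-time conclusions require the fine solvers to be nonexpansive in the
norm in which the SVD is computed. For $\delta>1$ the basic estimates remain
valid, but they grow with powers of $\delta$. We have not treated problems
that are stable only in a different norm, nonlinear problems, or the gain
from power iterations in the randomized SVD.

\end{document}
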